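\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Short Analysis of Homotopy Initialization for Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local search on a random objective is hard to analyze because the iterates depend on the noise that drives them. For tensor PCA, Anandkumar, Deng, Ge and Mobahi proved that the power method with homotopy initialization finds the signal in $O(\log\log n)$ iterations at signal strength $Cn^{3/4}\log n$. They dealt with the dependence by injecting noise in every iteration. In this paper, we give a simpler proof of a stronger statement. We drop the normalization from the power method and compare it with the same iteration on pure noise. Given standard bounds on the noise, the analysis is a single induction whose step consists of two inequalities. It needs neither noise injection nor an independence assumption, works at signal strength $250n^{3/4}$, and has failure probability $e^{-\Omega(\sqrt n)}$. The same induction also covers the noise-injected algorithm.
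\end{abstract}

\section{Introduction}

Many guarantees for nonconvex optimization have two parts: an initialization that is correlated with the unknown solution, and a local search that amplifies this correlation. If the initial correlation is large, a worst-case bound on the noise is enough to analyze the search. If it is small, one has to show that the noise behaves typically at the points the algorithm visits. This is delicate, because those points are computed from the same noise.

The usual remedies are to supply fresh randomness in each iteration, which changes the algorithm, or to track the distribution of the noise conditioned on the past, which complicates the proof. In this paper, we show that the homotopy algorithm for tensor PCA needs neither.

\subsection{Homotopy Initialization}

The homotopy method optimizes a heavily smoothed objective and then follows the solution as the smoothing is removed. Anandkumar, Deng, Ge and Mobahi~\cite{ADGM} applied it to a cubic form $f(x)=T(x,x,x)$ on the unit sphere. Gaussian smoothing at radius $t$ turns $f$ into $f(x)+t^2\inner{z_T,x}$, where $z_T$ is a sum of partial traces of $T$. So as $t\to\infty$ the maximizer tends to $z_T/\|z_T\|$. Their algorithm starts at this point and runs the tensor power method on $f$ itself.

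\subsection{Tensor PCA}

In the model of Richard and Montanari~\cite{RM}, we observe $T=\tau v^{\otimes 3}+A$, where $v\in\R^n$ is an unknown unit vector and $A$ is Gaussian noise. The main theorem of~\cite{ADGM} (their Theorem~1.1, made precise in their Section~3) says that $v$ can be found in almost linear time when $\tau\ge Cn^{3/4}\log n$, using $O(\log\log n)$ power iterations. Its proof has three parts. An induction with several cases gives convergence under an ``Independence Condition''. A covariance calculation shows that injecting noise makes the tensors used in different iterations independent. Moment calculations then verify the condition for the modified algorithm.

Other analyses near this threshold fall into two classes (see Table~\ref{table}). The first reduces the problem to a matrix. Hopkins, Schramm, Shi and Steurer~\cite{HSSS} use the top eigenvector of a partial trace matrix, and Donoho and Feldman~\cite{DF} find sharp thresholds for such methods, with no logarithmic factor. The shortest argument of this kind that we know is the one for Algorithm~2 of Khoury~\cite{Kh}. It estimates the correlation of a trace vector with $v$, contracts $T$ with that vector, and obtains a spectral gap from the spectral norm of $A$. It then runs the matrix power method from a random start and fixes the sign with one tensor step. This gives a fast algorithm, but a different one, with order $\log n$ iterations.

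The second class analyzes Langevin dynamics by comparison with the dynamics on pure noise. Ben Arous, Gheissari and Jagannath~\cite{BGJ} used the rotational invariance of the pure noise dynamics. Das and Schramm~\cite{DS} handle a warm start that depends on the noise by a change of measure to the pure noise process. Closest to our work, Khoury~\cite{Kh} couples the two trajectories directly. He controls the pure noise trajectory by rotational invariance, and the distance between the two by the spectral norm of $A$. We use this same comparison, and the idea should be credited to these works.

For the tensor power method itself, \cite{HHYC,WZ} give precise analyses from initializations independent of the noise. We know of no earlier unconditional guarantee at this threshold for the algorithm of~\cite{ADGM} without noise injection.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
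Method & Bound on $\tau$ & Iterations & Main tools\\ \hline
\textbf{Homotopy + power method (here)} & $\Omega(n^{3/4})$ & $O(\log\log n)$ & one induction\\ \hline
Same, with noise injection \cite{ADGM} & $\Omega(n^{3/4}\log n)$ & $O(\log\log n)$ & resampling, induction by cases\\ \hline
Partial trace matrix \cite{HSSS} & $\tilde\Omega(n^{3/4})$ & $O(\log n)$ & matrix concentration\\ \hline
Trace + matrix power method \cite{Kh} & $\Omega(n^{3/4})$ & $O(\log n)$ & spectral gap, random start\\ \hline
Averaged Langevin dynamics \cite{DS,Kh} & $\Omega(n^{3/4})$ & continuous & stochastic calculus\\ \hline
\end{tabular}
\caption{Analyses of tensor PCA near $\tau=n^{3/4}$. The papers \cite{DS,Kh} use symmetrized noise.}
\label{table}
\end{table}

\subsection{Contributions}

We prove the main theorem of~\cite{ADGM} in the following stronger form.

\begin{theorem}[informal]
If $\tau\ge 250n^{3/4}$, the power method with homotopy initialization finds $v$ in $\lceil\log_2\log_2 n\rceil$ iterations, except with probability $e^{-\Omega(\sqrt n)}$. It takes $O(n^3\log\log n)$ time and $O(n)$ space in addition to the input.
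\end{theorem}

Our contribution is the observation that the comparison with pure noise becomes almost immediate once the iterates are \emph{not normalized}. The power map is homogeneous, so this does not change their directions. At the right scale, the pure noise run stays in a fixed ball, while the true run moves away from it along $v$ at a doubly exponential rate. One invariant describes this from the first iteration to the last. There is no split between small and large correlation, no conditioning, and no eigenvector perturbation. The only probabilistic inputs are two norm bounds from one union bound, and the measure of a spherical cap. The complete proof is in Appendices~\ref{app:prelim} and~\ref{app:main}.

We also recover the theorem in the two forms stated in~\cite{ADGM}: with noise injection (Section~\ref{sec:inject}) and under the Independence Condition (Section~\ref{sec:cond}). Neither is needed for the result above. We do not treat their separate theorem on the homotopy path, which rests on a conjecture and serves to motivate the algorithm.

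\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and records the two standard estimates that we need.

\subsection{Tensors and Rotations}

A tensor $S\in\R^{n\times n\times n}$ defines the trilinear form $S(x,y,w)=\sum_{i,j,k}S_{ijk}x_iy_jw_k$. Its spectral norm $\|S\|$ is the maximum of this form over unit vectors. A colon marks a free index, so $S(x,y,:)$ is a vector. With $e_1,\dots,e_n$ the standard basis, the \emph{power map} and the \emph{trace vector} of $S$ are
\[
\delta_S(x)=S(x,x,:)+S(x,:,x)+S(:,x,x),\qquad z_S=\sum_{i=1}^n\delta_S(e_i).
\]
In coordinates, $(z_S)_j=\sum_i(S_{iij}+S_{iji}+S_{jii})$. The identity $S(x,x,:)-S(y,y,:)=S(x-y,x,:)+S(y,x-y,:)$ and its two analogues give
\begin{equation}\label{eq:lip}
\|\delta_S(x)-\delta_S(y)\|\le 3\|S\|\,\|x-y\|\,(\|x\|+\|y\|).
\end{equation}
An orthogonal matrix $U$ acts on tensors by $(U\cdot S)(x,y,w)=S(U^\top x,U^\top y,U^\top w)$, and
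\begin{equation}\label{eq:rot}
\delta_{U\cdot S}(Ux)=U\delta_S(x),\qquad z_{U\cdot S}=Uz_S.
\end{equation}
The second identity follows from the first by computing the trace in the orthonormal basis $Ue_1,\dots,Ue_n$.

\subsection{The Model and Its Noise}

\begin{definition}[Tensor PCA]
Let $n\ge2$ and let $v\in\R^n$ be any fixed unit vector. The input is $T=\tau v^{\otimes3}+A$, where the entries of $A$ are independent $\N(0,1)$ variables. The goal is to output a unit vector $x$ with $\inner{x,v}\ge0.8$.
\end{definition}

By linearity in the tensor,
\begin{equation}\label{eq:split}
z_T=3\tau v+z_A,\qquad \delta_T(x)=3\tau\inner{v,x}^2v+\delta_A(x).
\end{equation}
The map $S\mapsto U\cdot S$ is an orthogonal transformation of $\R^{n^3}$, so $U\cdot A$ has the same distribution as $A$.

\begin{lemma}[Size of the Noise]\label{lem:norm}
With probability at least $1-e^{-4n}$, we have $\|A\|\le10\sqrt n$ and $\|z_A\|\le30n$.
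\end{lemma}

This is the usual net argument (see for example~\cite{TS,Kh}), which we include in Appendix~\ref{app:prelim}. The only result we quote without proof is the classical bound on spherical caps.

\begin{claim}[{\cite[Lemma 2.2]{Ball}, \cite{Tk}}]\label{clm:cap}
If $\theta$ is uniform on the unit sphere of $\R^n$, $v$ is a fixed unit vector and $0\le t<1$, then $\Pr[|\inner{v,\theta}|>t]\le2e^{-nt^2/2}$.
\end{claim}

\section{Tensor PCA by Comparison with Pure Noise}\label{sec:main}

We analyze Algorithm~1 of~\cite{ADGM} without modification.

\begin{algo}[Power Method with Homotopy Initialization]\label{alg}
Set $x^0=z_T/\|z_T\|$. For $k=0,\dots,m-1$, set $x^{k+1}=\delta_T(x^k)/\|\delta_T(x^k)\|$. Return $x^m$.
\end{algo}

The algorithm makes $m+1$ passes over the tensor. Each pass takes $O(n^3)$ arithmetic operations and $O(n)$ working space.

\begin{theorem}\label{thm:main}
Let $\tau\ge250n^{3/4}$ and $m\ge\log_2\log_2n$. With probability at least $1-(2m+1)e^{-\sqrt n/2}$, Algorithm~\ref{alg} is well defined and $\inner{x^m,v}\ge0.8$.
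\end{theorem}

To see the difficulty, take $\tau$ of order $n^{3/4}$. Then $\inner{v,x^0}$ has order $n^{-1/4}$, so the signal term of $\delta_T(x^0)$ in~\eqref{eq:split} has order $n^{1/4}$. The bound on the noise term is of order $\sqrt n$, which is far larger. We have to show that the noise term is almost orthogonal to $v$, although the iterate depends on both $A$ and $v$.

The idea is that most of this term is also present when there is no signal. Divide the tensor by $30n^{3/4}$ and skip the normalizations. Let $\hat x^k$ be the resulting iterates, and let $y^k$ be the iterates obtained in the same way from $A$ alone. The scale is the geometric mean of our bounds on $\|z_A\|$ and $3\|A\|$, which is what keeps $\|y^k\|\le n^{1/4}$ for all $k$. The direction of $y^k$ is uniformly random by symmetry, so its component along $v$ is at most $1$ with high probability. An induction then shows that
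\[
\hat x^k=y^k+s_kv+w^k,\qquad\text{with}\quad \|w^k\|\le s_k/10\quad\text{and}\quad s_{k+1}\ge16s_k^2.
\]
Indeed, the new signal and the new error are both quadratic in $s_k$, and only the signal carries the large factor $\tau/n^{3/4}$. After $\log_2\log_2n$ steps, $s_k$ is much larger than $\|y^k\|$. The proof is in Appendix~\ref{app:main}.

\begin{remark}[Accuracy]
On the event used in the proof, $\|\delta_A(x^m)\|\le30\sqrt n$. By~\eqref{eq:split}, one more iteration gives $\sin\angle(x^{m+1},v)\le30\sqrt n/(3\tau\cdot0.8^2)\le16\sqrt n/\tau$. So the correlation is in fact $1-o(1)$.
\end{remark}

\subsection{The Algorithm with Noise Injection}\label{sec:inject}

Algorithm~2 of~\cite{ADGM} draws independent tensors $B^0,\dots,B^m$ with independent $\N(0,m+1)$ entries. It sets $T^p=T+B^p-\bar B$, where $\bar B$ is their average. It then runs Algorithm~\ref{alg}, using $T^p$ in place of $T$ to compute $x^p$. (Their parameter $m$ is our $m+1$.)

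\begin{theorem}\label{thm:inject}
Let $m\ge\log_2\log_2n$ and $\tau\ge250\sqrt{m+1}\,n^{3/4}$. With probability at least $1-(3m+1)e^{-\sqrt n/2}$, the algorithm with noise injection returns $x^m$ with $\inner{x^m,v}\ge0.8$.
\end{theorem}

For $m=O(\log\log n)$ this includes the range $\tau\ge Cn^{3/4}\log n$ of~\cite{ADGM}. The proof is that of Theorem~\ref{thm:main} at a different scale (Appendix~\ref{app:variants}). It never uses independence between the tensors $T^p$.

\subsection{The Independence Condition}\label{sec:cond}

Theorem~3.1 of~\cite{ADGM} is phrased as a deterministic implication. Its hypothesis, the Independence Condition, is that the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:cond}
\|z_A\|\le\sqrt n\,L,\quad |\inner{z_A,v}|\le\sqrt n\,\ell,\quad \|\delta_A(x^k)\|\le L,\quad |\inner{\delta_A(x^k),v}|\le\ell\qquad(k\le m),
\end{equation}
with $L=O(\sqrt{nm})$ and $\ell=O(\sqrt{m\log n})$. Our Theorem~\ref{thm:main} makes this hypothesis unnecessary for Gaussian noise. For completeness, Appendix~\ref{app:variants} also gives a condensed version of their proof of the implication.

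\begin{theorem}\label{thm:cond}
Let $n\ge3$, $m\ge\log_2\log_2n$, and let $A$ be any tensor for which~\eqref{eq:cond} holds with some $L,\ell>0$. If $\tau\ge7n^{1/4}L+4\sqrt n\,\ell$, then $\inner{x^m,v}\ge0.8$.
\end{theorem}

With the values of $L$ and $\ell$ above and $m=O(\log\log n)$, this again includes the range $\tau\ge Cn^{3/4}\log n$.

\begin{thebibliography}{99}\small
\bibitem{ADGM} A.~Anandkumar, Y.~Deng, R.~Ge and H.~Mobahi. Homotopy analysis for tensor PCA. In \emph{COLT}, pages 79--104, 2017. arXiv:1610.09322.
\bibitem{RM} E.~Richard and A.~Montanari. A statistical model for tensor PCA. In \emph{NIPS}, 2014. arXiv:1411.1076.
\bibitem{HSSS} S.~B. Hopkins, T.~Schramm, J.~Shi and D.~Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. In \emph{STOC}, 2016. arXiv:1512.02337.
\bibitem{DF} D.~L. Donoho and M.~J. Feldman. Sharp recovery thresholds of tensor PCA spectral algorithms. In \emph{NeurIPS}, 2023.
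\bibitem{Kh} M.~Khoury. Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.
\bibitem{BGJ} G.~Ben Arous, R.~Gheissari and A.~Jagannath. Algorithmic thresholds for tensor PCA. \emph{Annals of Probability}, 48(4), 2020. arXiv:1808.00921.
\bibitem{DS} A.~Das and T.~Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part II: Langevin dynamics. arXiv:2610.38206. See also Part I: Glauber dynamics, arXiv:2610.16705.
\bibitem{HHYC} J.~Huang, D.~Z. Huang, Q.~Yang and G.~Cheng. Power iteration for tensor PCA. \emph{Journal of Machine Learning Research}, 23:1--47, 2022.
\bibitem{WZ} Y.~Wu and K.~Zhou. Sharp analysis of power iteration for tensor PCA. arXiv:2401.01047.
\bibitem{TS} R.~Tomioka and T.~Suzuki. Spectral norm of random tensors. arXiv:1407.1870.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, MSRI Publications 31, 1997.
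\bibitem{Tk} T.~Tkocz. An upper bound for spherical caps. \emph{American Mathematical Monthly}, 119(7):606--607, 2012.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Omitted Proof in Section~\ref{sec:prelim}}\label{app:prelim}

\begin{lemma*}[Lemma~\ref{lem:norm} restated]
With probability at least $1-e^{-4n}$, we have $\|A\|\le10\sqrt n$ and $\|z_A\|\le30n$.
\end{lemma*}

\begin{proof}
Let $E$ be a maximal $\frac16$-separated subset of the unit sphere. Every unit vector is within $\frac16$ of $E$. The open balls of radius $\frac1{12}$ around its points are disjoint and lie in a ball of radius $\frac{13}{12}$, so $|E|\le13^n$. Moving one argument of $A(x,y,w)$ to the nearest point of $E$ changes the value by at most $\|A\|/6$, and similarly for $\inner{z_A,x}$. Hence
\[
\|A\|\le2\max_{x,y,w\in E}A(x,y,w),\qquad \|z_A\|\le2\max_{x\in E}\inner{z_A,x}.
\]
Each $A(x,y,w)$ is $\N(0,1)$. Each $\inner{z_A,x}$ is a sum of three jointly Gaussian $\N(0,n)$ variables, so its standard deviation is at most $3\sqrt n$. The probability that any of these variables exceeds $5\sqrt n$ standard deviations is at most $(13^{3n}+13^n)e^{-25n/2}\le e^{-4n}$.
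\end{proof}

\subsection{Omitted Proof in Section~\ref{sec:main}}\label{app:main}

\begin{theorem*}[Theorem~\ref{thm:main} restated]
Let $\tau\ge250n^{3/4}$ and $m\ge\log_2\log_2n$. With probability at least $1-(2m+1)e^{-\sqrt n/2}$, Algorithm~\ref{alg} is well defined and $\inner{x^m,v}\ge0.8$.
\end{theorem*}

\begin{proof}
Put $r=n^{1/4}$, $\kappa=30n^{3/4}$, $\beta=3\tau/\kappa\ge25$ and $Q=\delta_A/\kappa$. Define
\begin{align*}
y^0&=z_A/\kappa, & y^{k+1}&=Q(y^k),\\
\hat x^0&=\beta v+y^0, & \hat x^{k+1}&=\beta\inner{v,\hat x^k}^2v+Q(\hat x^k).
\end{align*}
By~\eqref{eq:split}, $\hat x^0=z_T/\kappa$ and $\hat x^{k+1}=\delta_T(\hat x^k)/\kappa$. Since $\delta_T$ is homogeneous, if $\hat x^m\ne0$ then all earlier $\hat x^k$ are nonzero and the algorithm returns $\hat x^m/\|\hat x^m\|$.

\medskip\noindent\emph{The pure noise run.}
On the event of Lemma~\ref{lem:norm} we have $\|y^0\|\le r$ and, by~\eqref{eq:lip},
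\begin{equation}\label{eq:Q}
\|Q(x)-Q(y)\|\le\|x-y\|\,(\|x\|+\|y\|)/r\qquad\text{for all }x,y.
\end{equation}
In particular $\|Q(y)\|\le\|y\|^2/r$, so $\|y^k\|\le r$ for all $k$.

By~\eqref{eq:rot}, replacing $A$ with $U\cdot A$ replaces $y^k$ with $Uy^k$. So the unconditional distribution of $y^k$ is rotation invariant, and Claim~\ref{clm:cap} gives $\Pr[\,|\inner{v,y^k}|>\|y^k\|/r\,]\le2e^{-\sqrt n/2}$. By a union bound, except with probability $e^{-4n}+2me^{-\sqrt n/2}$, we have~\eqref{eq:Q} and
\begin{equation}\label{eq:y}
\|y^k\|\le r\quad(k\le m),\qquad |\inner{v,y^k}|\le1\quad(k<m).
\end{equation}
The rest of the proof is deterministic.

\medskip\noindent\emph{The induction.}
By definition, $\hat x^k=y^k+s_kv+w^k$, where
\[
s_0=\beta,\quad w^0=0,\qquad s_{k+1}=\beta\inner{v,\hat x^k}^2,\quad w^{k+1}=Q(\hat x^k)-Q(y^k).
\]
We claim that for all $k\le m$,
\[
s_k\ge25^{2^k}\qquad\text{and}\qquad\|w^k\|\le s_k/10.
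\]
This holds for $k=0$. If it holds for some $k<m$, then $\|\hat x^k-y^k\|\le1.1s_k$, and~\eqref{eq:Q} and~\eqref{eq:y} give
\begin{align*}
s_{k+1}&\ge25\,(0.9s_k-1)^2\ge16s_k^2,\\
\|w^{k+1}\|&\le1.1s_k\,(2r+1.1s_k)/r\le1.6s_k^2,
\end{align*}
where we used $s_k\ge25$ and $r\ge1$. So it holds for $k+1$.

Finally, $s_m\ge25^{\log_2n}\ge n^4\ge10r$, and therefore
\[
\|\hat x^m/s_m-v\|\le(\|y^m\|+\|w^m\|)/s_m\le0.2.
\]
Thus $\hat x^m$ is nonzero and makes an acute angle with $v$ whose sine is at most $0.2$. Hence $\inner{x^m,v}\ge\sqrt{0.96}>0.8$.
\end{proof}

\subsection{Omitted Proofs in Sections~\ref{sec:inject} and~\ref{sec:cond}}\label{app:variants}

\begin{proof}[Proof of Theorem~\ref{thm:inject}]
The noise in $T^p$ is $A^p=A+B^p-\bar B$. For each $p$, its entries are independent centered Gaussians of variance $1+(m+1)(1-\frac1{m+1})=m+1$. So Lemma~\ref{lem:norm} applies to $A^p/\sqrt{m+1}$.

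Take $\kappa=30\sqrt{m+1}\,n^{3/4}$, so that again $\beta=3\tau/\kappa\ge25$. Define $y^k$ and $\hat x^k$ as in Appendix~\ref{app:main}, with $y^0=z_{A^0}/\kappa$ and with $Q_{k+1}=\delta_{A^{k+1}}/\kappa$ in place of $Q$ in the step from $k$ to $k+1$. Except with probability $(m+1)e^{-4n}$, we have $\|y^0\|\le r$ and each of $Q_1,\dots,Q_m$ satisfies~\eqref{eq:Q}. Rotating $A,B^0,\dots,B^m$ by the same $U$ preserves their joint distribution and replaces $y^k$ with $Uy^k$. So~\eqref{eq:y} holds outside a further event of probability $2me^{-\sqrt n/2}$. The induction uses only~\eqref{eq:Q} and~\eqref{eq:y}, and applies unchanged with $w^{k+1}=Q_{k+1}(\hat x^k)-Q_{k+1}(y^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
If $s,W>0$, $\|w\|\le W$ and $|\inner{w,v}|\le s/10$, then
\begin{equation}\label{eq:corr}
\frac{\inner{sv+w,v}}{\|sv+w\|}\ge\frac{0.9s}{s+W}\ge\min\Big\{0.8,\ \frac{s}{10W}\Big\}.
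\end{equation}
Let $r=n^{1/4}$ and $\alpha_k=\inner{x^k,v}$. We show by induction that $\alpha_k\ge\min\{0.8,\,2^{2^k}/r\}$. For $k=0$, use~\eqref{eq:corr} with $s=3\tau$, $w=z_A$ and $W=\sqrt n\,L$. If the bound holds for $k$, then $\alpha_k\ge1/r$ because $n\ge3$. So $s=3\tau\alpha_k^2\ge10\ell$, and~\eqref{eq:corr} with $w=\delta_A(x^k)$ and $W=L$ gives $\alpha_{k+1}\ge\min\{0.8,\,r\alpha_k^2\}$. Since $0.8^2r\ge0.8$, the bound holds for $k+1$. At $k=m$ we have $2^{2^m}\ge n\ge r$, so $\alpha_m\ge0.8$.
\end{proof}

\end{document}
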